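# Learning Topology of the Power Distribution Grid from Voltage Magnitudes under Exact AC Power Flow

Claude

*Autonomous unpublished manuscript*

**Abstract.** Deka, Backhaus and Chertkov showed that, in a linearized lossless model, the operational tree of a distribution grid is the minimum spanning tree for the variances of voltage differences. We show that this fails under the exact AC equations, even at arbitrarily light loading and with identically distributed loads. We then prove that it becomes true once each squared voltage is rescaled by a factor computed from the voltage data. The guarantee holds when $\epsilon\sqrt K$ is below an explicit threshold, where $\epsilon$ measures loading and $K$ measures the spread of the variance-to-peak ratios of the flows. The threshold depends only on the alignment between impedances and flow fluctuations, and not on grid size, depth, degrees or line lengths. The order of the condition is optimal: when $\epsilon\sqrt K$ is a larger constant, two different trees can give identical voltage means and covariances. We also bound the sample size and treat missing data.

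## I. Introduction

A distribution feeder runs as a tree, selected from a meshed layout by switches that are often unmonitored. Voltage magnitudes $v_a$ are among the most widely available measurements, so one would like to recover the tree from them alone. The main theorem of [1, Theorem 2] does this with a minimum spanning tree, giving each candidate line $(ab)$ the weight $\phi_{ab}=\mathrm{Var}(v_a-v_b)$. Its proof uses a linear lossless power flow model.

An accurate linearization is not enough for that conclusion to hold. Losses correlate the voltage drops on neighboring branches. As a branch gets shorter, this covariance shrinks linearly while the variance of its drop shrinks quadratically, and the spanning tree eventually selects a false edge.

*We prove that a rescaling of the squared voltages, by less than ten percent, makes the minimum spanning tree correct under exact AC power flow, for feeders of any size and any line lengths.*

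### A. Prior Work

The spanning tree theorem has been extended in several directions. Reference [2] allows nonlinear monotone relations between flows and potential drops, with independent injections. It requires flow to be conserved and leaves lossy flows as future work. Reference [3] stays in the linear model. It proves that $O(N^2D^4\log(N/\zeta))$ samples suffice for Gaussian injections, where $N$ is the size, $D$ the depth and $\zeta$ the failure probability, and it treats missing nodes. Reference [4] handles three-phase grids under a linear voltage model.

Other approaches use inverse covariances [5], conditional independence of voltages [6], or injection data at end-users [7]; see the survey [8]. When voltage and current phasors are both measured, the exact network equations are linear in the unknown admittances [8], [9]. We know of no earlier recovery guarantee from voltage magnitudes alone under the lossy AC equations.

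### B. Contribution of This Work

Theorem 1 is the spanning tree theorem for exact AC power flow, under the condition $\epsilon\sqrt K\le\alpha^2/20$. Here $\alpha$ is the alignment constant defined in Section III, and it is the only side information the algorithm uses. Injections may be loads or generators. Theorem 2 gives a sample bound that becomes $O(N^2D^2\log(N/\zeta))$ for comparable lines and bounded, comparable loads. Theorem 3 allows missing nodes.

Two converse results accompany these. Theorem 4 shows that the weights of [1] fail under the hypotheses of Theorem 1. Theorem 5 shows that, for each $\alpha<1$, the condition on $\epsilon\sqrt K$ is optimal up to a constant depending on $\alpha$.

The passage from monotone weights along paths to a spanning tree is taken from [1], [2]. The fixed point form of the power flow follows [10], [11]. The new ingredients are a bound on the covariance created by losses, and a rescaling that creates a negative covariance of the same form.

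Section II sets up the model and Section III proves the covariance estimates. Sections IV and V treat full and partial observation. Section VI gives the converse results and Section VII concludes.

## II. Distribution Grid: Structure and AC Power Flows

**Radial Structure:** The graph $\mathcal G$ of permissible lines has nodes $0,\dots,N$ and edge set $\mathcal E$, which may be complete. It contains the operational spanning tree $\mathcal T$. As in [1], the substation $0$ has one child. We call this child $1$, although the observer is not told which node it is.

The parent of $a$ is $a'$. The line $(a'a)$ is called line $a$ and has impedance $z_a=r_a+ix_a\ne0$. Let $\mathcal P_a$ be the set of lines between $a$ and the root, and let $\mathcal D_a=\{d:a\in\mathcal P_d\}$ be the descendants of $a$, including $a$. Lines $a,c$ are *nested* if $c\in\mathcal D_a$ or $a\in\mathcal D_c$, and *disjoint* otherwise. Put

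$$Z_{ac}=\sum_{f\in\mathcal P_a\cap\mathcal P_c}z_f,\qquad L_{ac}=\sum_{f\in\mathcal P_a\cap\mathcal P_c}|z_f|.$$

If $c\in\mathcal D_a$ and $d\notin\mathcal D_a$, then $L_{cd}=L_{ad}$. The sets $\mathcal P_a\cap\mathcal P_d$ and $\mathcal P_c\cap\mathcal P_d$ are initial segments of one path, so $\min(L_{ad},L_{cd})\le L_{ac}$. This gives a tree version of the "3G inequality" of potential theory:

$$L_{ad}L_{cd}\le L_{ac}(L_{ad}+L_{cd}).\tag{1}$$

**AC Power Flow:** Node $d$ injects power $s_d=p_d+iq_d$ and current $J_d=\overline{s_d/V_d}$. Line $a$ carries $I_a=\sum_{d\in\mathcal D_a}J_d$. With $V_0=1$, Kirchhoff's laws read $V_a-V_{a'}=z_aI_a$, or

$$V_a=1+\sum_d Z_{ad}\,\overline{s_d/V_d}.\tag{2}$$

Suppose $|s_d|\le m_d$ for given bounds $m_d$, and let $M_a=\sum_{d\in\mathcal D_a}m_d$. The *loading* is

$$\epsilon=\max_a\sum_{f\in\mathcal P_a}|z_f|M_f=\max_a\sum_dL_{ad}m_d.$$

It bounds the linearized voltage deviation at peak injections.

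Let $\epsilon\le1/20$. The right side of (2) maps $\{\max_a|V_a-1|\le0.06\}$ into its interior, since $\epsilon/0.94<0.06$. It is a contraction there, since $\epsilon/0.94^2<1$. So (2) has a unique solution in this set, smooth in the injections and impedances by the implicit function theorem. We always use this solution.

**Voltage Drops:** Identify $\mathbb C$ with $\mathbb R^2$, with $\langle z,s\rangle=\mathrm{Re}(z\bar s)$. Define

$$v_a=|V_a|,\qquad y_a=(v_a^2-1)/2,\qquad \delta_a=y_a-y_{a'}.$$

Expanding $|V_a-z_aI_a|^2$ gives $\delta_a=\langle z_a,V_a\bar I_a\rangle-\frac12|z_a|^2|I_a|^2$. Power balance gives $V_a\bar I_a=\sum_{d\in\mathcal D_a}s_d-\sum_{f\in\mathcal D_a\setminus\{a\}}z_f|I_f|^2$. Together they yield the exact branch flow identity [12]

$$\delta_a=\Big\langle z_a,\sum_{d\in\mathcal D_a}s_d\Big\rangle-\langle z_a,\Lambda_a\rangle,\qquad 
\Lambda_a=\tfrac12z_a|I_a|^2+\sum_{f\in\mathcal D_a\setminus\{a\}}z_f|I_f|^2.\tag{3}$$

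The linear model of [1] drops the loss term $\Lambda_a$ and replaces $y_a$ by $v_a-1$.

## III. Properties of Voltage Magnitudes in Lossy Radial Grids

Let $\sigma_d^2=\mathbb E|s_d-\mathbb Es_d|^2$ and $S_a=\sum_{d\in\mathcal D_a}\sigma_d^2$. Let $\Sigma_a$ be the $2\times2$ covariance matrix of $\sum_{d\in\mathcal D_a}s_d$.

**Assumption 1:** The injections $s_1,\dots,s_N$ are independent, $|s_d|\le m_d$, and $S_a>0$ for every $a$.

Thus $\operatorname{tr}\Sigma_a=S_a$. Internal nodes may have constant or zero injection.

**Assumption 2:** For a known $\alpha\in(0,1]$ and all $c\in\mathcal D_a$,

$$z_a^{\mathsf T}\Sigma_cz_c\ge\alpha|z_a||z_c|S_c.$$

This is a quantitative form of the sign assumption in [1]. If all $r_a,x_a>0$ and $\mathrm{Cov}(p_d,q_d)\ge0$, it holds with $\alpha=\min_a\min(r_a,x_a)^2/|z_a|^2$. If each injection fluctuates along a direction within angle $\vartheta<\pi/2$ of all impedances, it holds with $\alpha=\cos^2\vartheta$.

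Define

$$K=\max_{a,c}\frac{S_a/M_a}{S_c/M_c},\qquad W=\max_a\sum_{f\in\mathcal P_a}|z_f|S_f.$$

For example, $K=1$ when each node aggregates any number of independent customers of one type. Throughout Sections III–V we assume

$$\epsilon\sqrt K\le\alpha^2/20.\tag{4}$$

In particular $\epsilon\le1/20$.

We first bound the response of the losses to a single injection.

**Lemma 1.** *Let a dot denote the derivative with respect to $s_d$ in a unit direction. Then*

$$|\dot J_c|\le1.07\cdot\mathbf 1_{c=d}+1.36\,m_cL_{cd},\qquad
|\dot\Lambda_a|\le\begin{cases}3\epsilon,&d\in\mathcal D_a,\\ 3\epsilon M_aL_{ad},&d\notin\mathcal D_a.\end{cases}$$

*Proof.* Put $\nu=0.94$ and $B=\max_{a\ne0}|\dot V_a|/L_{ad}$. Differentiating gives

$$|\dot J_c|\le\nu^{-1}\mathbf 1_{c=d}+\nu^{-2}Bm_cL_{cd},\qquad|\dot V_a|\le\sum_cL_{ac}|\dot J_c|.$$

By (1), $\sum_cL_{ac}m_cL_{cd}\le2\epsilon L_{ad}$. Hence $B\le\nu^{-1}+2\epsilon\nu^{-2}B$, so $B\le1.2$. This proves the first bound.

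Since $|I_f|\le M_f/\nu$,

$$|\dot\Lambda_a|\le\frac2\nu\sum_{f\in\mathcal D_a}|z_f|M_f\sum_{c\in\mathcal D_f}|\dot J_c|\le\frac{2\epsilon}\nu\sum_{c\in\mathcal D_a}|\dot J_c|.$$

The last sum is at most $1.07+1.36\epsilon$ if $d\in\mathcal D_a$, and at most $1.36M_aL_{ad}$ otherwise. ∎

Write $\mathrm{Lip}_dF$ for the Lipschitz constant of $F(s_1,\dots,s_N)$ in $s_d$ on the set $\{|s_c|\le m_c\text{ for all }c\}$. The next bound is a standard one of Efron–Stein type [13].

**Lemma 2.** $|\mathrm{Cov}(F,G)|\le\sum_d\sigma_d^2\,\mathrm{Lip}_dF\,\mathrm{Lip}_dG$.

*Proof.* Let $F_d=\mathbb E[F\mid s_1,\dots,s_d]-\mathbb E[F\mid s_1,\dots,s_{d-1}]$, and define $G_d$ likewise. Then $\mathrm{Cov}(F,G)=\sum_d\mathbb E F_dG_d$. Given $s_1,\dots,s_{d-1}$, the increment $F_d$ is a centered function of $s_d$ with Lipschitz constant at most $\mathrm{Lip}_dF$. With $\tilde s_d$ an independent copy of $s_d$,

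$$\mathbb EF_d^2\le\tfrac12(\mathrm{Lip}_dF)^2\,\mathbb E|s_d-\tilde s_d|^2=\sigma_d^2(\mathrm{Lip}_dF)^2.$$

The Cauchy–Schwarz inequality finishes the proof. ∎

Multiplying all impedances by a positive constant, and dividing all $s_d$ and $m_d$ by it, preserves the voltages and $\epsilon,K,\alpha$. We may therefore **normalize $W=1$**. With $w_a=|z_a|S_a$ we have

$$\sum_{f\in\mathcal P_a}w_f=\sum_dL_{ad}\sigma_d^2\le1,\quad w_aL_{aa}\le|z_a|,\quad\sum_dL_{ad}L_{cd}\sigma_d^2\le2L_{ac},\quad M_a\le\epsilon KS_a.\tag{5}$$

The second inequality holds because $S_a\le S_f$ for $f\in\mathcal P_a$. The third follows from (1). For the fourth, sum $|z_f|S_f\le K|z_f|M_fS_a/M_a$ along a path attaining $W$.

Call a symmetric bilinear form $\mathsf C$ on the span of the $y_a$ *admissible* if

$$0.66\alpha|z_a|w_c\le\mathsf C(\delta_a,\delta_c)\le1.34|z_a|w_c\qquad(c\in\mathcal D_a),\tag{6}$$

$$|\mathsf C(\delta_a,\delta_c)|\le0.02\alpha^4w_aw_cL_{ac}\qquad(a,c\text{ disjoint}).\tag{7}$$

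**Lemma 3.** *The covariance is admissible. So is any symmetric bilinear form that differs from it by at most $0.002\alpha^4w_aw_c|z_1|$ on each pair $(\delta_a,\delta_c)$.*

*Proof.* Put $\eta=3\epsilon\le0.15\alpha^2$ and $\chi=3\epsilon^2K\le0.0075\alpha^4$. Write (3) as $\delta_a=\delta_a^0+R_a$, with $R_a=-\langle z_a,\Lambda_a\rangle$. Then $\mathrm{Lip}_d\delta^0_a\le|z_a|\mathbf 1_{d\in\mathcal D_a}$. Lemma 1 and (5) give

$$\mathrm{Lip}_dR_a\le\begin{cases}\eta|z_a|,&d\in\mathcal D_a,\\ \chi w_aL_{ad},&d\notin\mathcal D_a.\end{cases}\tag{8}$$

In particular, (5) gives $\mathrm{Lip}_d\delta_a\le(1+\eta)|z_a|$ for every $d$.

Let $c\in\mathcal D_a$. Then $\mathrm{Cov}(\delta_a^0,\delta_c^0)=z_a^{\mathsf T}\Sigma_cz_c$ lies between $\alpha|z_a|w_c$ and $|z_a|w_c$. By Lemma 2, the remaining terms satisfy

$$|\mathrm{Cov}(R_a,\delta_c^0)|+|\mathrm{Cov}(\delta_a,R_c)|\le\big[\eta+(1+\eta)(\eta+\chi)\big]|z_a|w_c\le\tfrac\alpha3|z_a|w_c.$$

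Now let $a,c$ be disjoint, and apply Lemma 2 to $\delta_a,\delta_c$. The nodes of $\mathcal D_a$ contribute at most $(1+\eta)\chi w_aw_cL_{ac}$, and so do those of $\mathcal D_c$. By (5), the other nodes contribute at most $2\chi^2w_aw_cL_{ac}$. The total is at most $0.018\alpha^4w_aw_cL_{ac}$.

Finally, $|z_1|\le L_{ac}$ and $w_a|z_1|\le|z_a|$. So the stated perturbation fits within (6) and (7). ∎

Define $Q_{ac}=|z_a|\sum_{d\in\mathcal D_a}L_{cd}\sigma_d^2$. By (5),

$$w_aL_{ac}\le Q_{ac}\le|z_a|,\qquad\text{with }Q_{ac}=w_aL_{ac}\text{ if }c\notin\mathcal D_a.\tag{9}$$

**Lemma 4.** *For admissible $\mathsf C$,*

$$0.64\alpha Q_{ac}\le\mathsf C(\delta_a,y_c)\le1.36Q_{ac},\qquad0\le\mathsf C(y_a,y_c)\le2.72L_{ac}.$$

*Moreover $\mathsf C(y_a,y_a)>\mathsf C(y_{a'},y_{a'})$ for every $a\neq0$.*

*Proof.* We have $y_c=\sum_{f\in\mathcal P_c}\delta_f$ and

$$Q_{ac}=\sum_{f\in\mathcal P_c}|z_a||z_f|\sum_{d\in\mathcal D_a\cap\mathcal D_f}\sigma_d^2.$$

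By (6), the lines $f\in\mathcal P_c$ nested with $a$ contribute between $0.66\alpha Q_{ac}$ and $1.34Q_{ac}$. By (5) and (7), the others contribute at most $0.02\alpha^4w_aL_{ac}\le0.02\alpha Q_{ac}$ in absolute value. This proves the first bound.

The second follows by summation, since $\sum_{f\in\mathcal P_a}Q_{fc}=\sum_dL_{ad}L_{cd}\sigma_d^2\le2L_{ac}$. For the last claim, the difference equals $\mathsf C(\delta_a,y_a)+\mathsf C(\delta_a,y_{a'})>0$. ∎

We now define the rescaling:

$$H=\max_c\mathsf C(y_c,y_1),\qquad h_a=\frac{\mathsf C(y_a,y_1)}H,\qquad\gamma_a=\frac1{1+\alpha^2h_a/10}.\tag{10}$$

Let $\Delta_a=\gamma_ay_a-\gamma_{a'}y_{a'}$ be the rescaled drop on line $a$.

**Lemma 5.** *For admissible $\mathsf C$, the value $\mathsf C(\Delta_a,\Delta_c)$ is strictly positive if $a,c$ are nested, including $a=c$. It is strictly negative if they are disjoint.*

*Proof.* We have $Q_{a1}=w_a|z_1|$ and $W=1$. So Lemma 4 gives $0.64\alpha|z_1|\le H\le1.36|z_1|$ and $0\le h_a\le1$, and

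$$\frac{0.64\alpha}{1.36}\,w_a\le h_a-h_{a'}\le\frac{1.36}{0.64\alpha}\,w_a.$$

Write $\Delta_a=\gamma_aX_a$, where

$$X_a=\delta_a-\theta_aw_ay_{a'},\qquad\theta_aw_a=\frac{\gamma_{a'}}{\gamma_a}-1=\frac{\alpha^2(h_a-h_{a'})}{10+\alpha^2h_{a'}}.$$

It follows that $0.04\alpha^3\le\theta_a\le0.22\alpha$. Expand

$$\mathsf C(X_a,X_c)=\mathsf C(\delta_a,\delta_c)-\theta_aw_a\mathsf C(\delta_c,y_{a'})-\theta_cw_c\mathsf C(\delta_a,y_{c'})+\theta_a\theta_cw_aw_c\mathsf C(y_{a'},y_{c'}).$$

Let $c\in\mathcal D_a$. By (5) and (9), $w_aQ_{ca'}\le w_aw_cL_{aa}\le|z_a|w_c$ and $w_cQ_{ac'}\le|z_a|w_c$. The last term of the expansion is nonnegative. Hence

$$\mathsf C(X_a,X_c)\ge(0.66-2\cdot1.36\cdot0.22)\,\alpha|z_a|w_c>0.$$

Let $a,c$ be disjoint. Then $Q_{ca'}=w_cL_{ac}$, $Q_{ac'}=w_aL_{ac}$ and $L_{a'c'}=L_{ac}$. Also $2.72\,\theta_a\theta_c\le0.3\alpha(\theta_a+\theta_c)$. Therefore

$$\frac{\mathsf C(X_a,X_c)}{w_aw_cL_{ac}}\le0.02\alpha^4-(0.64-0.3)\alpha(\theta_a+\theta_c)\le(0.02-0.0272)\alpha^4<0.\qquad∎$$

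The loss term (7) and the effect of the rescaling carry the same factor $w_aw_cL_{ac}$. This is why line lengths and grid size drop out.

## IV. Structure Learning with Full Observation

**Theorem 1.** *Let the voltages solve the exact AC equations (2), and let Assumptions 1 and 2 and the condition $\epsilon\sqrt K\le\alpha^2/20$ hold. Then node $1$ is the unique non-root node minimizing $\mathrm{Var}(y_a)$. Define $\gamma_a$ by (10) with $\mathsf C=\mathrm{Cov}$, and put*

$$\psi_{ab}=\mathrm{Var}(\gamma_ay_a-\gamma_by_b).$$

*Then $\psi_{ac}>\psi_{ab}+\psi_{bc}$ whenever $b$ is an interior node of the path from $a$ to $c$ in $\mathcal T$. The operational tree $\mathcal T$ is the unique minimum spanning tree of $\mathcal G$ for the weights $\psi$.*

*Proof.* The covariance is admissible by Lemma 3, and the claim about node $1$ follows from Lemma 4. For $a\ne c$,

$$\gamma_ay_a-\gamma_cy_c=\sum_{f\in\mathcal P_a\setminus\mathcal P_c}\Delta_f+\sum_{f\in\mathcal P_c\setminus\mathcal P_a}(-\Delta_f).$$

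Two lines in the same sum are nested, and two lines in different sums are disjoint. By Lemma 5, any two summands, taken with their signs, have strictly positive covariance. Thus $\psi_{ac}>0$, and splitting the summands at $b$ gives $\psi_{ac}>\psi_{ab}+\psi_{bc}$.

Consequently each edge outside $\mathcal T$ is strictly heavier than every other edge of the cycle it closes in $\mathcal T$. No such edge lies in a minimum spanning tree. ∎

In the linear model, the left side of (7) vanishes. The same path argument with $\gamma_a=1$ is then the theorem of [1].

**Algorithm 1:** The input is $n$ samples of the voltage magnitudes, the set $\mathcal E$, and $\alpha$.

1. Form $y_a=(v_a^2-1)/2$ and let $\mathsf C$ be the sample covariance.
2. Take the non-root node of least sample variance as node $1$, and compute $\gamma_a$ from (10).
3. Weight each $(ab)\in\mathcal E$ by the sample variance of $\gamma_ay_a-\gamma_by_b$, and return a minimum spanning tree.

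**Algorithm Complexity:** The cost is $O(n|\mathcal E|+|\mathcal E|\log|\mathcal E|)$, the same as for the unscaled weights. For the sample size, define the scale-invariant ratio

$$\Gamma=\frac{W}{|z_1|\min_aS_a}\ge1.$$

**Theorem 2.** *In the setting of Theorem 1, suppose $|s_d-\mathbb Es_d|\le\beta\sigma_d$ for all $d$. For an absolute constant $c_0$, Algorithm 1 returns $\mathcal T$ with probability at least $1-\zeta$ from*

$$n\ge c_0\,\alpha^{-8}\beta^4\Gamma^2\log(2N/\zeta)$$

*independent samples.*

*Proof.* Normalize $W=1$. By (5) and (8),

$$\sum_d\sigma_d^2(\mathrm{Lip}_d\delta_a)^2\le\big[(1+\eta)^2+\chi^2\big]|z_a|^2S_a\le2|z_a|^2S_a.$$

By the bounded differences inequality [13], $\delta_a-\mathbb E\delta_a$ has sub-Gaussian norm $O(\beta|z_a|\sqrt{S_a})$.

We use the following consequence of Bernstein's inequality [14, Chapter 2]. If two centered variables have sub-Gaussian norms $k_1,k_2$ and $0<t\le1$, their sample covariance is within $tk_1k_2$ of their covariance, except with probability $O(\exp(-c_1nt^2))$. Here $c_1>0$ is absolute.

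Take $t$ to be a small constant multiple of $\alpha^4/(\beta^2\Gamma)$, and take a union bound over pairs. With probability at least $1-\zeta$, the error on every pair $(\delta_a,\delta_c)$ is at most

$$0.002\alpha^4|z_a||z_c|\sqrt{S_aS_c}\,/\Gamma\le0.002\alpha^4w_aw_c|z_1|.$$

The sample covariance is then admissible by Lemma 3. The proof of Theorem 1 used only admissibility, so it applies to the estimated node $1$, scale factors and weights. ∎

Suppose the $|z_a|$ are within a constant factor of each other, and likewise the $\sigma_d$. Then $\Gamma=O(ND)$, and for fixed $\alpha,\beta$ the bound is $O(N^2D^2\log(N/\zeta))$. This is a factor $D^2$ below the bound of [3, Theorem 3] for Gaussian injections in the linear model. Also, shortening any line other than the first cannot increase $\Gamma$.

**Extension to Multiple Trees:** With fixed substation voltages, different feeders have independent voltages. Within a feeder, the proof of Lemma 4 gives $\mathrm{Cov}(y_a,y_c)>0$ for non-root nodes. The covariance matrix therefore separates the feeders, and Theorem 1 applies to each.

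## V. Structure Learning with Missing Data

Let $\mathcal O$ be the set of observed nodes, including the root.

**Assumption 3:** The set $\mathcal O$ contains node $1$ and the last common ancestor of any two of its members.

Whole laterals and arbitrarily long chains of nodes may be missing, and they may carry fluctuating loads. Let $\mathcal T_{\mathcal O}$ be the tree that joins each observed non-root node to its nearest observed proper ancestor. In the linear model, the case of missing nodes of degree at most two is [3, Theorem 4].

**Theorem 3.** *Let the hypotheses of Theorem 1 and Assumption 3 hold, and take the maximum in (10) over $\mathcal O$. Then $\mathcal T_{\mathcal O}$ is the unique minimum spanning tree of the complete graph on $\mathcal O$ for the weights $\psi$.*

*Proof.* Let $\mathcal A$ be the set of ancestors of observed nodes, including those nodes. Normalize

$$W_{\mathcal O}=\max_{a\in\mathcal O}\sum_{f\in\mathcal P_a}|z_f|S_f=1$$

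in place of $W$. Then (5) holds for $a,c\in\mathcal A$. The proofs of Lemmas 3–5 for nodes of $\mathcal A$ use (5) only for such nodes. Since $\mathsf C(y_a,y_1)$ increases away from the root, $0\le h_a\le1$ still holds on $\mathcal A$.

Thus node $1$ is again identified by its variance, and the strict path inequality holds on $\mathcal A$. By Assumption 3, the nodes of a path in $\mathcal T_{\mathcal O}$ lie, in order, on the corresponding path in $\mathcal T$. The cycle argument of Theorem 1 concludes the proof. ∎

## VI. Limits of Learning under AC Power Flow

All examples have nodes $0,1,2,3$. In the *fork*, node $1$ is the parent of $2$ and $3$. The *chain* is the path $0,1,2,3$. All lines are permissible, and $u=e^{i\pi/4}$.

We first show that the unscaled weights fail.

**Theorem 4.** *Let $\ell_1,\ell_2,\ell_3$ be independent copies of any nonconstant random variable $\ell\in[0,m]$, with $m\le1/80$. Take the fork with $s_d=-u\ell_d$, $z_1=z_3=u$ and $z_2=\rho u$, where $0<\rho\le\mathbb E\ell$. This grid has $\alpha=K=1$ and $\epsilon=4m$, so Theorem 1 applies. However, the fork is not a minimum spanning tree for $\phi_{ab}=\mathrm{Var}(v_a-v_b)$. If $\rho\le\mathbb E\ell^2$, it is not one for $\mathrm{Var}(v_a^2-v_b^2)$ either.*

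*Proof.* Iterating (2) from $V=1$ shows that the solution is real, with

$$1-v_a=\sum_dL_{ad}j_d,\qquad j_d=\ell_d/v_d=\ell_d\sum_{k\ge0}(1-v_d)^k.$$

Call a function *increasing* if it is nonnegative and nondecreasing in each $\ell_d$. By induction along the iteration, $1-v_a$, $j_d$ and $j_d-\ell_d$ are increasing. Hence so are $1-v_2-\ell_3$ and $j_2-\ell_2\ell_3$.

Harris's inequality [15] states that increasing functions of independent variables have nonnegative covariance. It gives

$$\mathrm{Cov}(j_2,j_3)\ge\mathrm{Cov}(\ell_2\ell_3,\ell_3)=\mathbb E\ell\,\mathrm{Var}\,\ell.$$

Lemmas 1 and 2 give $\mathrm{Var}\,j_2\le(1.14^2+2\cdot0.07^2)\mathrm{Var}\,\ell<2\,\mathrm{Var}\,\ell$. Since $v_1-v_2=\rho j_2$ and $v_1-v_3=j_3$,

$$\phi_{23}-\phi_{13}=\rho^2\,\mathrm{Var}\,j_2-2\rho\,\mathrm{Cov}(j_2,j_3)<2\rho(\rho-\mathbb E\ell)\,\mathrm{Var}\,\ell\le0.$$

Replacing $(13)$ by $(23)$ gives a lighter spanning tree.

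For squared magnitudes, (3) gives $y_1-y_2=\rho(\ell_2+\rho j_2^2/2)$ and $y_1-y_3=\ell_3+j_3^2/2$. The function $j_3^2/2-\ell_2\ell_3^2$ is increasing. So the covariance of $\ell_2+\rho j_2^2/2$ with $\ell_3+j_3^2/2$ is at least $\mathbb E\ell^2\,\mathrm{Var}\,\ell$. The variance of $\ell_2+\rho j_2^2/2$ is again below $2\,\mathrm{Var}\,\ell$, and the same computation applies. ∎

Next we show that no other method can dispense with a bound on $\epsilon\sqrt K$.

**Theorem 5.** *For each $\alpha\in(0,1)$ there is a constant $c_\alpha$ with the following property. For all sufficiently small $\epsilon$ and all sufficiently large $\beta$, there are a fork and a chain such that:*

1. *Both satisfy Assumptions 1 and 2, have loading $\epsilon$, and satisfy $\epsilon\sqrt K\le c_\alpha$.*
2. *In both, $|s_d-\mathbb Es_d|\le\beta\sigma_d$, and $\Gamma$ is bounded in terms of $\alpha$ and $\epsilon$ alone.*
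3. *The vector $(y_1,y_2,y_3)$ has the same mean and covariance matrix in both.*
4. *The two laws of $(v_1,v_2,v_3)$ are within total variation distance $e^{-\beta^2/9}$.*

*The same statement holds with $v_a$ in place of $y_a$ in item 3.*

By item 3, first and second moments do not determine the tree. By item 4, any estimator that succeeds with probability $2/3$ on both grids needs at least $e^{\beta^2/9}/3$ samples. Under (4), with the other parameters fixed, $O(\beta^4)$ samples suffice.

*Proof.* Choose $\vartheta\in(0,\pi/8)$ with $\cos^2 2\vartheta>\alpha$. Define $g\in(0,1)$ by $1+2g=1/\cos2\vartheta$, and put $k=(\epsilon/8)^2$.

Let $\xi_1,\xi_2,\xi_3$ be independent standard Gaussians, each conditioned on $[-\beta/2,\beta/2]$ and rescaled to unit variance. For large $\beta$ we have $|\xi_d|\le\beta$. Both grids have injections

$$s_d=\mu_d+t\kappa_d\xi_d,$$

where $t>0$ is small and chosen last. We use the coordinates

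$$Y=\big(y_1,\ (y_2-y_1)/k^2,\ y_3-y_2\big),$$

and a dot now denotes $\partial/\partial t$ at $t=0$.

*Step 1: the fork.* Take $z_1=z_3=u$ and $z_2=k^2u$. Choose a small $\varphi>0$ with $|e^{i\varphi}-1|^2=k$, and set

$$\mu=\big(u(1-e^{-i\varphi}),\ 0,\ u(1-e^{i\varphi})\big),\qquad\kappa=\big(\sqrt g\,u,\ u,\ \sqrt{kg}\,ue^{i\varphi/2}\big).$$

At $t=0$ the solution is $V=(1,1,e^{i\varphi})$. Thus $Y=0$, $I_1=I_2=0$ and $|I_3|^2=k$.

Since $\langle\mu_3,\kappa_3\rangle=0$, the derivative of $|I_3|^2=|s_3|^2/(1+2y_3)$ is $-2k\dot y_3$. Put $A_d=\langle u,\kappa_d\rangle\xi_d$. These have variances $g$, $1$ and $kg(1-k/4)$. Differentiating (3) gives

$$\dot y_1=A_1+A_2+A_3+2k\dot y_3,\qquad\dot y_2-\dot y_1=k^2A_2,\qquad\dot y_3-\dot y_1=A_3+k\dot y_3.$$

Hence $\dot y_3=(A_1+A_2+2A_3)/(1-3k)$. As $k\to0$, the covariance matrix $G$ of $\dot Y$ satisfies

$$G_{11}\to1+g,\quad G_{12}\to1,\quad G_{22}=1,\quad(G_{13},G_{23},G_{33})=k\,(1+2g,\,1,\,g)+O(k^2).$$

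For small $k$ we can therefore factor $G=UU^{\mathsf T}$, with $U$ upper triangular and positive on the diagonal. Solving from the last column gives

$$U_{33}\sim\sqrt{kg},\quad U_{23}\sim\sqrt{k/g},\quad U_{13}\sim(1+2g)\sqrt{k/g},\quad U_{22}\to1,\quad U_{12}\to1,\quad U_{11}\to\sqrt g.$$

For small $t$ we may take $m_d=2\sqrt k$ for all $d$. The loading is then $8\sqrt k=\epsilon$, and $K=1/(kg)$. So $\epsilon\sqrt K=8/\sqrt g=:c_\alpha$. Assumption 2 holds because $\cos^2(\varphi/2)>\alpha$ for small $k$.

*Step 2: the chain.* Let $u_\pm=ue^{\pm i\vartheta}$. For upper triangular $\tilde U$ near $U$, set

$$z_1=u_+,\qquad z_2=k^2u_-,\qquad z_3=(\tilde U_{33}/\tilde U_{13})u_+,\qquad\kappa_1=\tilde U_{11}u_+.$$

For $d=2,3$, define $\kappa_d$ by $\langle u_+,\kappa_d\rangle=\tilde U_{1d}$ and $\langle u_-,\kappa_d\rangle=\tilde U_{2d}$. Take $\mu_d=\tau_du$, with $\tau\in\mathbb R^3$.

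At $\tau=0$ and $t=0$ all currents vanish, so the losses have zero derivative. Equation (3) then gives $\dot Y=\tilde U\xi$.

At $\tilde U=U$, as $k\to0$, the direction of $\kappa_2$ tends to $u$. That of $\kappa_3$ tends to $u_+$, because $U_{23}/U_{13}\to\cos2\vartheta$. All angles between impedances and fluctuation directions are thus at most $2\vartheta+o(1)$. So Assumption 2 holds for small $k$ and $\tilde U$ near $U$. From now on $k$ is fixed.

*Step 3: exact matching.* For the chain, consider

$$\Phi(\tau,\tilde U,t)=\big(\mathbb EY,\ t^{-2}\mathrm{Cov}\,Y\big).$$

Since $\xi$ is bounded, $\Phi$ extends smoothly to $t=0$, with $\Phi(0,\tilde U,0)=(0,\tilde U\tilde U^{\mathsf T})$.

Its derivative in $(\tau,\tilde U)$ at $(0,U,0)$ is block triangular. The block $\partial_\tau\mathbb EY$ is triangular with positive diagonal, by (3). The other diagonal block is the derivative of $\tilde U\mapsto\tilde U\tilde U^{\mathsf T}$ at $U$, which is invertible because the Cholesky factorization is smooth.

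The corresponding pair of moments for the fork is smooth in $t$ and equals $(0,G)$ at $t=0$. The implicit function theorem gives $\tau(t)\to0$ and $\tilde U(t)\to U$ for which the moments of the two grids agree exactly. This proves item 3.

In the chain, take $m_d$ proportional to $|\kappa_d|^2$, scaled to give loading $\epsilon$. These bounds are valid for small $t$ because $s_d\to0$, and they give $K=1$. In both grids, $\Gamma$ has a finite limit as $t\to0$ that does not depend on $\beta$. This proves items 1 and 2.

*Step 4: total variation.* Write $\dot Y=R\xi$ for the fork, so that $RR^{\mathsf T}=UU^{\mathsf T}$. For a standard Gaussian vector in place of $\xi$, the vectors $R\xi$ and $U\xi$ would have the same law. The law of $\xi$ is within $O(\beta e^{-\beta^2/8})$ of that Gaussian. So the laws of $R\xi$ and $U\xi$ are within $\frac12e^{-\beta^2/9}$ for large $\beta$.

As $t\to0$, the maps $\xi\mapsto(Y-\mathbb EY)/t$ converge in $C^1$, on the cube supporting $\xi$, to the invertible linear maps $R$ and $U$. They are therefore injective for small $t$, and the image densities converge almost everywhere. By Scheffé's lemma the laws converge in total variation. The two means agree and $Y$ determines $v$, so item 4 follows.

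At both base points all magnitudes equal $1$, so $v_a-1$ and $y_a$ have the same first derivatives there. The proof is therefore unchanged with $v_a-1$ in place of $y_a$. ∎

## VII. Conclusions

Under exact AC power flow, the variance of voltage differences does not always select the operational tree, however light the loading. After a rescaling computed from the same data, it does so whenever $\epsilon\sqrt K\le\alpha^2/20$, uniformly in the size of the grid and the lengths of its lines. For fixed $\alpha<1$, the admissible spread $K$ has exact order $\epsilon^{-2}$.

The positive results assume independent bounded injections, a fixed substation voltage and noiseless meters. The numerical constants are not optimized, and we have not determined the best dependence on $\alpha$. Correlated injections, meter noise and unobserved branching nodes are not covered.
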